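# Constant-Factor Optimal Spatial Layouts for Weighted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a spatial architecture, a message costs energy in proportion to the distance it travels. Baumann et al. store a tree by arranging its vertices in *light-first order* along a space-filling curve, and they bound the resulting energy in the worst case. We ask how such a layout compares with the best layout *of the same tree*. If every edge carries one message, light-first order on a distance-bound curve is within a constant factor of optimal for every tree, whatever its degree. If edges carry different amounts of traffic, the best order chosen independently of the curve loses a factor of $\Theta(\sqrt{\log n})$ in the worst case. Our main result removes this loss: a sequential Las Vegas algorithm computes, in expected polynomial time, a two-dimensional layout of any edge-weighted tree whose energy is within a constant factor of optimal. The best published guarantee we know of is $O(\log n)$. The algorithm rests on an embedding theorem: every tree of quadratic volume growth has a random injective map into the grid with constant expected stretch.

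## I. Introduction

Wafer-scale processors and reconfigurable arrays spread many small memories over a plane. The placement of the data therefore determines the cost of a computation. For trees, Baumann et al. [1] proposed a two-step method: list the vertices in preorder, smaller subtrees first, and lay the list along a space-filling curve. In a tree of bounded degree, one message per edge then costs $O(n)$ energy.

This bound is optimal because every edge has length at least one. That argument no longer suffices when a vertex sends different messages to many children, or when some edges are much busier than others. Uneven traffic is common in the applications named in [1]. In a decision tree, for example, the traffic on an edge is the number of samples that take it.

We therefore ask: *how much energy does the two-step method lose on a given tree, and can the loss be avoided?*

### A. Methodology

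We use the energy measure of the spatial computer [2]. An edge $e$ carries $w_e$ messages, and each costs the Manhattan distance between the endpoints of $e$. We compare a layout with the best placement of the same weighted tree on the unbounded grid, with at most one vertex per processor.

### B. Limitations of State-of-the-Art

*Spatial and VLSI layouts:* The linear bounds in [1] cover unweighted trees of bounded degree, as well as broadcasts and reductions in general trees. The linear-area tree layouts of Leiserson [3] and Valiant [4] also assume bounded degree and have no weights.

*Grid arrangement:* Minimizing the energy is known as two-dimensional arrangement. It is NP-hard already for unweighted trees [5]. For general graphs, Hansen [6] obtained the ratio $O(\log^2 n)$, Even et al. [7] obtained $O(\log n\log\log n)$, and Rotter and Vygen [8] obtained $O(\log n)$. We know of no better published ratio for weighted trees.

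*Linear orders:* Charikar et al. [9] approximate the best linear order under square-root edge costs. Rotter and Vygen [8] showed that, on general graphs, this cost exceeds the grid optimum by $\Theta(\log n)$ in the worst case. Hence an optimal order need not give a good layout. Their result is the closest to our question, but it does not determine the gap for trees.

*Memory hierarchies:* Alstrup et al. [10] lay out trees with access probabilities by combining partitions for many block sizes. This again produces a linear order, so the lower bound of Section V applies to it.

### C. Key Insights and Contributions

We prove three results, summarized in Table I.

**Table I. Worst-case ratio to the optimal layout of the same tree**

| Traffic | Layout | Ratio |
|---|---|---|
| One message per edge | Light-first order on the Hilbert curve | at most $21$ (Theorem 1) |
| Arbitrary weights | The algorithm of Section IV | $O(1)$ (Theorem 2) |
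| Arbitrary weights | Best order chosen independently of the distance-bound curve | $\Theta(\sqrt{\log n})$ (Theorem 4) |

The obstacle for linear orders is a comb. Its natural layout has a straight backbone with parallel teeth. An order that knows only the distance bound of the curve must cut the backbone or the teeth at every scale.

Our layout draws selected paths as straight rows of the grid and packs everything else around them. Two ideas keep the loss constant. First, we cut the tree at all scales while putting each edge at risk only $O(1)$ times. This is possible because the smaller scales occupy only a small part of any downward path. Second, we pack without reserving empty space, so no waste accumulates over the levels of the recursion.

We use spreading metrics [7], heavy paths [11], and cuts at random distances as in [12]. Limiting the scales at which an edge participates is related in spirit to the scale selectors of Lee, Naor, and Peres [13]. Gupta and Sidiropoulos [14] also fill the cells left around prescribed vertices in space-filling order.

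### D. Limitations of the Proposed Approach

The weighted algorithm is a sequential preprocessing step that solves a linear program. We do not bound its own spatial energy or depth. Its approximation constant is very large. The traffic must be known in advance.

## II. Background

### A. Model of Computation

A **layout** of a graph with $n\ge2$ vertices is an injective map $f:V\to\mathbb Z^2$. For rational weights $w_e\ge0$, its **energy** is
$$E(f)=\sum_{e=uv}w_e\,\|f(u)-f(v)\|,$$
where $\|\cdot\|$ is the Manhattan norm. The minimum over all layouts is $\mathrm{OPT}$.

Let $a_k$ be the distance from a grid point to its $k$-th nearest other grid point. There are $2d(d+1)\le4d^2$ other points within distance $d$. Thus $a_k\ge\sqrt k/2$, and
$$a_1+\dots+a_k\ \ge\ k^{3/2}/3. \tag{1}$$

A **scale** is one of the numbers $1,2,4,\dots$. Logarithms have base two.

### B. Space-Filling Curves

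A curve is a sequence $\gamma(0),\gamma(1),\dots$ of distinct grid points. It is **$\alpha$-distance-bound** if $\|\gamma(i)-\gamma(j)\|\le\alpha\sqrt{|i-j|}$ for all $i,j$. Laying an order $\pi:V\to\{0,\dots,n-1\}$ along such a curve costs at most $\alpha C(\pi)$, where
$$C(\pi)=\sum_{e=uv}w_e\sqrt{|\pi(u)-\pi(v)|}.$$

Let $H$ be a Hilbert curve of sufficiently large order, starting at the origin. It is 3-distance-bound [15]. For every scale $\sigma$, the positions $i\sigma^2,\dots,(i+1)\sigma^2-1$ fill an **aligned square**: a square of side $\sigma$ whose lower left coordinates are multiples of $\sigma$. The traversals of these squares are congruent.

### C. Trees

Trees are rooted. The subtree of $v$ is $T_v$, and its size is $s(v)$. **Light-first order** is the preorder that visits children by nondecreasing subtree size. A child is **light** if it is not the last child of its parent. The parent of a light child $c$ has subtree size greater than $2s(c)$.

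## III. Light-First Order on Unweighted Trees

We first compare light-first order with an arbitrary layout when every edge carries its own message.

**Theorem 1.** *For every tree with unit weights, light-first order on an $\alpha$-distance-bound curve has energy at most $7\alpha\cdot\mathrm{OPT}$.*

*Proof.* Let $v$ have children $c_1,\dots,c_d$ in light-first order. Put $S_i=s(c_1)+\dots+s(c_i)$ and $\Phi(v)=\sum_{i<d}\sqrt{S_i}$. The child $c_i$ comes $1+S_{i-1}$ positions after $v$. Hence
$$C(\pi)\le n-1+\sum_v\Phi(v).$$

Fix an optimal layout $f$, and define
$$D(v)=\sum_{i<d}\frac1{s(c_i)}\sum_{u\in T_{c_i}}\|f(u)-f(v)\|.$$
The coefficients $1/s(c_i)$ are nonincreasing. So $D(v)$ is smallest when each $T_{c_i}$ receives the distances $a_k$ with $S_{i-1}<k\le S_i$. The average of these distances is at least the average of $a_1,\dots,a_{S_i}$, which is at least $\sqrt{S_i}/3$ by (1). Thus $\Phi(v)\le3D(v)$.

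In $\sum_vD(v)$, bound each distance by the length of the corresponding tree path. The edge from $x$ to its parent gets the coefficient $\sum_c s(x)/s(c)$, where $c$ ranges over the light vertices on the path from $x$ to the root. Their subtree sizes at least double along this path, so the coefficient is at most 2. Therefore $\sum_v\Phi(v)\le6\,\mathrm{OPT}$. Finally, $n-1\le\mathrm{OPT}$. ∎

The theorem does not extend to Z-order. Take $n=64^j$ and a path on $n-n^{2/3}$ vertices, rooted at an end. Attach $n^{2/3}$ leaves to the vertex in position $n/2-1$. Then $C(\pi)=O(n)$, so $\mathrm{OPT}=O(n)$. In Z-order, these leaves lie at distance $\Omega(\sqrt n)$ from their parent, which costs $\Omega(n^{7/6})$.

## IV. Creating a Layout for Weighted Trees

We now allow arbitrary weights.

**Theorem 2.** *Given a weighted tree, a Las Vegas algorithm computes a layout of energy $O(\mathrm{OPT})$ in expected polynomial time. The layout uses the cells $H(0),\dots,H(n-1)$, which form a $\sqrt n\times\sqrt n$ grid when $n$ is a power of four.*

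The algorithm has four steps:

1. Compute a desired length for each edge.
2. Label the edges so that, at each scale, every large component resembles a comb.
3. Divide the combs into a hierarchy of short pieces, called a mobile.
4. Place the mobile on the grid.

We fix the constants
$$\delta=2^{-14},\qquad \varepsilon=2^{-24},\qquad M=4/\delta^2=2^{30},\qquad \Lambda=32M.$$

### A. Edge Lengths

Call edge lengths $\ell_e\in\{1,\dots,n\}$ **spreading** if, for all $\rho\ge0$, at most $1+9\rho^2$ vertices lie within shortest-path distance $\rho$ of any vertex. The following lemma is the standard relaxation of [7].

**Lemma 1.** *For a connected weighted graph, spreading lengths with $\sum_ew_e\ell_e\le2\,\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Minimize $\sum_ew_e\ell_e$ subject to $1\le\ell_e\le n$ and
$$\sum_{u\in S}d_\ell(u,v)\ge a_1+\dots+a_{|S|}\qquad\text{for all }v\text{ and }S\subseteq V\setminus\{v\}.$$
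Shortest paths and sorting give a separation oracle for this linear program. The edge lengths of an optimal layout, capped at $n$, are feasible because $a_k\le n$ for $k<n$. If $k$ other vertices lie within distance $\rho$ of $v$, then $k\rho\ge k^{3/2}/3$ by (1), so $k\le9\rho^2$. Rounding the lengths up at most doubles the cost. ∎

The main work is to realize these lengths on the grid.

**Theorem 3.** *Given a tree with spreading lengths, one can sample in polynomial time a bijection $f:V\to\{H(0),\dots,H(n-1)\}$ such that $\mathbb E\|f(u)-f(v)\|=O(\ell_{uv})$ for every edge $uv$.*

Subdivide each edge $e$ into $\ell_e$ unit edges, and call the result $\hat T$. Original vertices have **mass** one, and new vertices have mass zero. We write $m(X)$ for the mass of a set $X$. A ball of radius $\rho$ that contains an original vertex lies within distance $2\rho$ of that vertex. Hence
$$\text{every ball of radius }\rho\ge1\text{ in }\hat T\text{ has mass at most }37\rho^2. \tag{2}$$

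In an order of the vertices of $\hat T$, the **position** of a vertex is the total mass preceding it. The original vertices thus receive the positions $0,\dots,n-1$.

### B. Edge Labels

We give each edge of $\hat T$ a scale $\kappa(e)$, its **label**. Informally, we are willing to stretch $e$ to length $O(\kappa(e))$. Let $F_z$ be the spanning forest of the edges with label at most $z$.

Let $P$ be a path in a component $K$ of $F_z$. For a subpath $S$ of $P$, let $V_\rho(S)$ be the set of vertices reachable from $S$ in $F_\rho$ without using edges of $P$. Write $m_\rho(S)=m(V_\rho(S))$. We call $P$ a **spine** of $K$ if
$$m_\rho(S)\le M\rho^2\quad\text{for all scales }\rho\le z\text{ and all subpaths }S\text{ with at most }\rho\text{ vertices}. \tag{3}$$
Our goal is to obtain labels of constant expectation for which all large components have spines.

*Regions.* A **region** $X$ consists of a vertex and all its descendants down to some depth. It is *terminal* if $\delta\sqrt{m(X)}<1$. For a nonterminal region, we define the following.

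- $R$ is the largest scale with $R\le\delta\sqrt{m(X)}$. Thus $m(X)<MR^2$.
- $P_X$ is the path from the root of $X$ to a leaf of $X$ that always enters a child subtree of largest mass in $X$.
- The **teeth** are the components of $X-P_X$. Each has mass at most $m(X)/2$.
- $h(v)$ is the distance from $v$ to $P_X$.
- For a scale $r\le R$, **zone** $r$ consists of the edges of $X$ whose lower endpoint satisfies $r\le h<2r$.
- Each tooth $Y$ gives the **subregions** $Y_r=\{v\in Y:h(v)<2r\}$ for scales $r\le R$, and $Y_{2R}=Y$.

From (2) and $m(X)<MR^2$, we obtain, for all scales $r\le R$,
$$m(Y_r)\le148r^2\qquad\text{and}\qquad m(Y_r)\le m(Y_{2r})\le Mr^2. \tag{4}$$

Let $Z_\rho(X)$ be the union of zone $\rho$ of $X$, if it exists, and the sets $Z_\rho(X')$ of all subregions $X'$. For terminal $X$, it is empty. This set contains every edge that a recursion inside $X$ could cut at scale $\rho$.

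**Lemma 2.** *A downward path contains at most $\rho^{1/2}m(X)^{1/4}$ edges of $Z_\rho(X)$.*

The proof is a short induction, given in the Appendix.

Consider an edge of zone $r$ whose lower endpoint lies in the tooth $Y$. It is **blocked** if it belongs to $Z_\rho(Y_r)\cup Z_\rho(Y_{2r})$ for some scale $\rho<\varepsilon r$. By Lemma 2 and (4), the number of blocked zone-$r$ edges on a downward path is at most
$$2\sum_{\rho<\varepsilon r}\rho^{1/2}(Mr^2)^{1/4}\le7\varepsilon^{1/2}M^{1/4}r\le r/2.$$
A path that crosses all of zone $r$ therefore contains at least $\lceil r/2\rceil$ unblocked edges of that zone. All these definitions are deterministic. There are polynomially many regions, so they can be evaluated in polynomial time.

*The procedure.* Initially, all labels are 1. We run Label$(\hat T,\hat T)$, where Label$(X,W)$ takes a region $X$ and a connected set $W\subseteq X$. It stops if $X$ is terminal. Otherwise:

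1. For each scale $r\le R$, draw $k_r$ uniformly from $\{1,\dots,\lceil r/2\rceil\}$. On every path leading away from $P_X$, **select** the $k_r$-th unblocked edge of zone $r$, if there is one.
2. Give the label $r$ to every selected edge of zone $r$ that lies inside $W$.
3. Remove the selected edges and the vertices of $P_X$ from $W$. Each remaining component $W'$ lies in a tooth $Y$. Let $r$ be the zone of the last selected edge between $P_X$ and $W'$, and call Label$(Y_{2r},W')$.

Every edge of zone 1 is selected, so the zone in step 3 exists. Moreover, for each scale $r\le R$,
$$\text{the path from }P_X\text{ to a vertex with }h\ge2r-1\text{ contains a selected edge of zone }r. \tag{5}$$
This shows that $W'\subseteq Y_{2r}$ in step 3. It also shows that an unselected edge of zone $r$ inside $W$ is passed to $Y_r$ or to $Y_{2r}$.

**Lemma 3.** *Every edge satisfies $\mathbb E\,\kappa(e)=O(1)$. For every outcome and every scale $z$, each component of $F_z$ with mass greater than $Mz^2$ has a spine.*

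*Proof.* The calls with $e$ inside $W$ form a chain, along which $m(X)$ at least halves at each step. Call one of them *risky* if $e$ is an unblocked edge of one of its zones. Conditioned on the past, a risky call with zone $r$ adds at most $r/\lceil r/2\rceil\le2$ to the expected label. Other calls add nothing.

Suppose the first risky call has zone $r$ and tooth $Y$. Every later region $X'$ is $Y_r$, $Y_{2r}$, or an iterated subregion of one of them. So $m(X')\le Mr^2$ by (4). If $e$ lies in zone $\rho$ of $X'$, then $\rho\ge\varepsilon r$, because $e$ was unblocked. This forces
$$m(X')\ge\rho^2/\delta^2\ge\varepsilon^2Mr^2/4.$$
Only $O(1)$ calls have a mass in this range, which proves the first claim.

Now let $K$ be a component of $F_z$ with $m(K)>Mz^2$. Take the last call $(X,W)$ with $K\subseteq W$. Since $m(X)>Mz^2$, the region is nonterminal and $R\ge2z$.

Suppose that $K$ avoids $P_X$. Then it lies in one tooth. It also contains a selected edge, since otherwise it would be passed to another call. That edge has zone at most $z$, so $K$ contains a vertex with $h<2z$. But $K$ contains no selected edge of zone $2z$. By (5) and connectivity, $h<4z$ throughout $K$. Now (2) gives $m(K)\le Mz^2$, a contradiction.

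Hence $P=K\cap P_X$ is a nonempty path. Let $\rho\le z$, and let $S$ be a subpath with at most $\rho$ vertices. The set $V_\rho(S)$ contains no selected edge of zone $2\rho$. By (5), it lies within distance $4\rho$ of $S$, and hence in a ball of radius $5\rho$. So (3) follows from (2). ∎

### C. Mobiles

A spine may be too long to fit in a square whose area is the mass of its component. We next divide the spines into pieces that do fit.

A **mobile** is a rooted tree whose nodes are vertex sets. The root is the vertex set of $\hat T$, the children of a node partition it, and each leaf has mass at most $\Lambda$. Some inner nodes are **rods**. Each child $B$ of a rod $A$ has an integer **slot** $1\le x(B)\le\sqrt{m(A)}/4$ and a scale $\tau(B)$, its **tether**. We require:

- **(M1)** Each child of a rod $A$ has mass at most $m(A)/2$.
- **(M2)** For each scale $\rho$ and each range of at most $\rho$ consecutive slots of a rod, the children in that range with tether at most $\rho$ have total mass at most $\Lambda\rho^2$.

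The slots will become consecutive cells of a row, and each child will stay within distance $O(\tau(B))$ of its slot.

Let $A$ be the lowest node that contains both endpoints of an edge. If $A$ is a rod and the endpoints lie in its children $B$ and $B'$, the **price** of the edge is
$$|x(B)-x(B')|+\tau(B)+\tau(B').$$
Otherwise, the price is $1+\sqrt{m(A)}$.

**Lemma 4.** *One can sample in polynomial time a mobile in which every edge of $\hat T$ has expected price $O(1)$.*

*Proof.* Sample the labels of Lemma 3. The procedure Build$(K,z)$ creates a node $K$ with $m(K)\le8Mz^2$. Its calls are of two kinds:

- In a *whole* call, $K$ is a component of $F_z$.
- In a *segment* call, $K=V_z(J)$ for a subpath $J$ of a spine that satisfies (3) up to scale $z$. In addition, $z=1$ or $m(K)\ge2Mz^2$.

We begin with a whole call on $\hat T$ and the smallest scale $z\ge\sqrt n$.

If $z=1$, then $K$ is a leaf. If $z>1$ and $m(K)<2Mz^2$, the call is whole. The children are then the components of $F_{z/2}$ in $K$, built by whole calls at scale $z/2$.

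In the remaining case, $K$ becomes a rod. If the call is whole, let $J$ be the spine from Lemma 3. For both kinds of call, the sets $V_z(\{v\})$ with $v\in J$ partition $K$.

*Slots.* Remove a weighted median vertex from $J$, so that each of the two remaining subpaths $I$ has $m_z(I)\le m(K)/2$. To *trim* a path by $a$ means to remove its first $a$ and last $a$ vertices, possibly leaving nothing.

For each of the two subpaths, let $I_z$ be $I$ trimmed by $z$. For $y=z,z/2,\dots,2$, let $I_{y/2}$ be $I_y$ trimmed by $y$. Choose the largest scale $y\in[2,z]$ with
$$m_y(I_{y/2})\ge2My^2.$$
Let $I^*$ be $I_y$ trimmed by a uniformly random $a\in\{1,\dots,y\}$, so that $I_{y/2}\subseteq I^*\subseteq I_y$. If no such scale exists, put $y=1$ and $I^*=I_1$. In both cases,
$$m_\rho(I^*)\le m_\rho(I_\rho)\le8M\rho^2\qquad\text{for all scales }y\le\rho\le z. \tag{6}$$
For $\rho=z$, this follows from the bound on $m(K)$. For $\rho<z$, it holds because the scale $2\rho$ failed the test.

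Each nonempty $I^*$ forms one slot, with *base* $b=y$. Every other vertex of $J$ forms its own slot, with base $b=1$. Number the slots along $J$. There are at most $12z\le\sqrt{m(K)}/4$ of them.

*Children.* A slot $S$ with base $b$ receives the following children.

- The set $V_b(S)$ is a child with tether $b$. It is built by a segment call at scale $b$.
- For each scale $\rho$ with $b<\rho\le z$, the set $V_\rho(S)\setminus V_{\rho/2}(S)$ is a union of components of $F_{\rho/2}$. Each of them is a child with tether $\rho$, built by a whole call at scale $\rho/2$.

The segment calls are valid by (3), (6), and the choice of $y$. A child of the second type lies in $V_\rho(\{v\})$ for a single spine vertex $v$. Its mass is thus at most $M\rho^2$, so its call is valid too.

The children $V_y(I^*)$ satisfy (M1) by the choice of the median. All other children have mass at most $Mz^2\le m(K)/2$.

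Condition (M2) is immediate for $\rho\ge z$. For $\rho<z$, the children of a slot $S$ with tether at most $\rho$ exist only if $b\le\rho$, and their union is $V_\rho(S)$. A range of at most $\rho$ slots consists of at most two paths $I^*$ and at most three runs of single vertices. By (3) and (6), the total mass is at most $(16+3)M\rho^2\le\Lambda\rho^2$.

Each recursive step halves the scale or the mass, so the construction takes polynomial time.

*Prices.* An edge inside a leaf has price $O(1)$. An edge separated at a node that is not a rod has label $z$ and price $O(z)$.

Next, consider an edge $e$ outside $J$ that is separated at a rod. Its endpoints have the same slot. The endpoint farther from $J$ lies in a child of the second type, say with tether $\rho$, and the other endpoint has tether at most $\rho$. That child is a component of $F_{\rho/2}$, so $\kappa(e)\ge\rho$. The price is thus at most $2\kappa(e)$.

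An edge of $J$ that is separated at the rod has price 3, unless it leaves a path $I^*$ with $y\ge2$. In that case its price is $y+2$. For $y\ge2$, call the first $y$ and last $y$ edges of $I_y$ *candidates*. Only candidates can leave $I^*$, and each does so with conditional probability $1/y$.

An edge is a candidate in at most one call. Indeed, a candidate that is not separated lies among the first or last $y$ edges of $I^*$. The call on $V_y(I^*)$ creates a rod, and it begins by trimming by $y$. There, the edge is separated without being a candidate.

The expected price is therefore $O(1+\mathbb E\,\kappa(e))=O(1)$. ∎

### D. Placing a Mobile

We maintain an order of all vertices and refine it in stages. Since the order has no gaps, no area is lost.

**Lemma 5.** *Given a mobile, one can compute in polynomial time an order with the following property. If each vertex is mapped to the cell of $H$ at its position, every edge has length at most a constant times its price.*

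*Proof.* The stages are indexed by scales $\mu$, decreasing from the smallest scale that is at least $\max(n,2\Lambda)$ down to $2\Lambda$. At the start of stage $\mu$, the order is a concatenation of **blocks**. Each block is a node of the mobile with mass at most $\mu$. Initially, the root is the only block.

Let $\sigma$ be the largest scale with $\sigma^2\le\mu/4$. Then $\sigma>\sqrt\mu/4$, and at most two stages share a value of $\sigma$. A stage has two steps.

1. **Open.** While some block has mass greater than $\mu/2$, replace it in place by its children, in any order.

   An opened rod occupies more than $2\sigma^2$ consecutive positions. Choose an aligned square of side $\sigma$ among them. The row at height $\sigma/2$ above its bottom row is the rod's **track**. The **target** $t(B)$ of a child $B$ is the position on $H$ of the $x(B)$-th cell of the track. Targets never change.

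2. **Merge.** A block $B$ is **pinned** in this stage if it is a child of a rod and $\tau(B)\le\sigma/(8\Lambda)$. Rebuild the order from left to right, moving blocks as units.

   Let $p$ be the mass placed so far. If some remaining pinned block has target at most $p$, or if only pinned blocks remain, place a remaining pinned block of smallest target. Otherwise, place the next unpinned block of the old order.

*Pinned blocks are sparse.* By (M1), the rods opened in one stage are disjoint, so their squares are distinct. Let $Q$ be an aligned square of the current side $\sigma$. We claim that at most four existing tracks meet $Q$.

At most two tracks belong to the square $Q$ itself. A track from a square of side $\sigma'\ge2\sigma$ has a vertical coordinate that is an odd multiple of $\sigma'/2$, and hence a multiple of $\sigma$. If it meets $Q$, it runs along the bottom row of $Q$. This row determines $\sigma'$, and the square of the track must contain $Q$. So there are at most two such tracks.

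Put $\rho=\sigma/(8\Lambda)$. If $\rho<1$, nothing is pinned. Otherwise, (M2) bounds the pinned mass with targets in $Q$ by
$$4\cdot\frac{\sigma}{\rho}\cdot\Lambda\rho^2=\frac{\sigma^2}2.$$
Consequently,
$$\text{the pinned mass with targets in any }L\text{ consecutive positions is at most }L/2+\mu/4. \tag{7}$$

*Pinned blocks end near their targets.* Suppose the merge starts a pinned block with target $t$ at position $p$.

If $p<t$, only pinned blocks remain, and all their targets lie in $[t,n-1]$. Then $n-p\le(n-t)/2+\mu/4$ by (7), so $p\ge t-\mu/4$.

If $p>t$, let $p_0$ be the start of the last unpinned block placed so far. Then $p_0<t$, and all pinned blocks placed since have targets in $(p_0,t]$. Hence
$$p\le p_0+\mu/2+(t-p_0)/2+\mu/4\le t+\mu.$$
If no unpinned block has been placed, applying (7) to $[0,t]$ gives the same bound.

After the merge, every vertex of a pinned block is therefore within $2\mu$ positions of its target. Before the merge, it was within $4\mu$: its block was either created in this stage or pinned in the previous one.

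*All vertices move little.* Opening moves a vertex by at most $\mu$ positions. Merging moves a pinned vertex by at most $6\mu$.

Let $\Pi(p)$ be the pinned mass with targets below $p$. Consider an unpinned vertex at position $p$, either before or after the merge. By (7) and the bounds just proved, the pinned mass preceding it differs from $\Pi(p)$ by at most $3\mu$. The merge does not change the unpinned mass preceding it. So its old and new positions $p,p'$ satisfy
$$|p-p'|\le|\Pi(p)-\Pi(p')|+6\mu\le|p-p'|/2+7\mu.$$
Thus every vertex moves by $O(\mu)$ positions in stage $\mu$. Summing a geometric series, it moves by $O(\mu)$ positions in this and all later stages together.

*Edge lengths.* A node $A$ with $m(A)>\Lambda$ is contiguous when it is opened, in a stage with $\mu<2m(A)$. A node with $m(A)\le\Lambda$ lies inside a final block. In both cases, its vertices end within $O(1+m(A))$ positions of each other. Since $H$ is distance-bound, this handles all edges except those separated at opened rods.

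Let $B$ be a child of an opened rod. Let $\mu$ be the last stage in which $B$ is pinned or, if it is never pinned, the stage that created it. Its vertices end within $O(\mu)$ positions of $t(B)$. We have $\mu=O(\tau(B)^2)$, because one of the following holds:

- $B$ fails the tether test in stage $\mu$ or in stage $\mu/2$.
- $B$ is opened in stage $\mu/2$. Then $\mu/4<m(B)\le\Lambda\tau(B)^2$ by (M2).
- $\mu=2\Lambda$ is the last stage.

So all vertices of $B$ end within grid distance $O(\tau(B))$ of its target cell. The target cells of two children $B,B'$ are at distance $|x(B)-x(B')|$. The triangle inequality completes the proof. ∎

### E. The Layout Algorithm

*Proof of Theorem 3.* Apply Lemma 5 to the mobile from Lemma 4. Every unit edge of $\hat T$ has expected length $O(1)$, and an original edge $e$ consists of $\ell_e$ unit edges. The original vertices occupy $H(0),\dots,H(n-1)$. ∎

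*Proof of Theorem 2.* Apply Theorem 3 to the lengths from Lemma 1. The expected energy is at most $c\sum_ew_e\ell_e$ for an absolute constant $c$. Repeat until the energy is at most $2c\sum_ew_e\ell_e\le4c\,\mathrm{OPT}$. By Markov's inequality, the expected number of trials is at most two. ∎

Because Theorem 3 bounds each edge separately, it combines with known embeddings into trees.

**Corollary 1.** *For each fixed $k$, Theorem 2 also holds for connected weighted $k$-outerplanar graphs.*

*Proof.* Compute lengths $\ell$ by Lemma 1. For fixed $k$, Chekuri et al. [16] sample in polynomial time a tree whose distances are at least $d_\ell$ and are $O(d_\ell)$ in expectation. Additional vertices can be removed from a tree metric with constant distortion [17], so we may assume that its vertex set is $V$. Its edge lengths are at least one. After rounding them up and capping them at $n$, they are spreading. Apply Theorem 3, and repeat as above. ∎

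## V. Curve-Oblivious Orders

The order in Lemma 5 depends on the geometry of the curve, through the targets. The two-step method of [1] is **curve-oblivious**: one order serves every distance-bound curve. We now determine the cost of this property.

**Theorem 4.**

1. *For every weighted tree, one can compute in expected polynomial time an order whose energy on every $\alpha$-distance-bound curve is $O(\alpha\sqrt{\log n})\cdot\mathrm{OPT}$.*
2. *For every sufficiently large power of four $n$, there is a weighted tree with $n$ vertices and maximum degree three such that every order has energy $\Omega(\sqrt{\log n})\cdot\mathrm{OPT}$ on some segment of the Hilbert curve.*

### A. Upper Bound

*Proof of Theorem 4(1).* Compute the lengths and labels of Lemmas 1 and 3, and put $q=\lceil\log n\rceil$. For each scale $z$, up to the smallest scale that is at least $\sqrt n$, partition $\hat T$ as follows. Start with the components of $F_z$. In each component of mass greater than $Mz^2$, delete every $(qz)$-th edge of its spine, with a uniformly random offset. By (3), every part has mass at most $qMz^2$. The largest scale has a single part.

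Sort the vertices lexicographically by their parts, largest scale first. For an edge $e$, let $y$ be the smallest scale such that $e$ is uncut at all scales from $y$ upward. All vertices between its endpoints lie in one part of scale $y$. The positions of the endpoints thus differ by at most $qMy^2$.

At a scale $z\ge\kappa(e)$, the edge is cut with conditional probability at most $1/(qz)$. There are $O(q)$ scales, so
$$\mathbb E\,y\le1+\sum_z2z\Pr[e\text{ is cut at scale }z]\le1+2\,\mathbb E\,\kappa(e)+O(1)=O(1).$$
The square root is subadditive along subdivided edges. Hence $\mathbb E\,C(\pi)=O(\sqrt q)\sum_ew_e\ell_e$. Repeat until $C(\pi)$ is at most twice this bound. ∎

### B. Lower Bound

Let $k=2^q$ and $n=k^2$. The **weighted comb** has the vertices $(i,j)$ with $0\le i,j<k$. Its backbone edges join $(i,0)$ to $(i+1,0)$ and have weight $q$. Its tooth edges join $(i,j-1)$ to $(i,j)$ and have weight $1/j$. Placing each vertex at its own coordinates shows that $\mathrm{OPT}\le2kq$.

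**Lemma 6.** *If $q\le b\le k/4$, every partition of the comb into sets of size at most $b$ cuts edges of total weight at least $\frac k4\sqrt{q/b}$.*

*Proof.* Let $t=\lceil\sqrt{b/q}\rceil\le2\sqrt{b/q}$. If at least half the teeth are cut within their first $t$ edges, the cut has weight at least $k/(2t)$, which suffices.

Otherwise, at least $kt/2$ vertices share a set with a backbone vertex. The backbone then meets at least $kt/(2b)\ge2$ sets, so at least $kt/(4b)$ of its edges are cut. Their weight is at least $qkt/(4b)\ge\frac k4\sqrt{q/b}$. ∎

*Proof of Theorem 4(2).* Fix an order $\pi$ of the comb, and let $\Delta_e$ be the difference between the positions of the endpoints of $e$. Cut the order into intervals of length $b$ with a uniformly random offset. Lemma 6 gives
$$\sum_ew_e\sqrt b\,\min(1,\Delta_e/b)\ge\frac k4\sqrt q.$$
Sum this over the $\Omega(q)$ scales $b\in[q,k/4]$. For each edge, two geometric series give $\sum_b\sqrt b\,\min(1,\Delta_e/b)=O(\sqrt{\Delta_e})$. Therefore
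$$C(\pi)=\Omega(kq^{3/2})=\Omega(\sqrt{\log n})\cdot\mathrm{OPT}.$$

Now place each vertex $v$ at $H(o+\pi(v))$, where $o$ is uniform in $\{0,\dots,n-1\}$. For an edge $e$, let $\sigma$ be the largest scale with $\sigma^2\le\Delta_e$. Its endpoints lie in different aligned squares of side $\sigma$. Since $\sigma^2$ divides $n$, the index of either endpoint within its square is uniform. With probability at least $1/4$, that endpoint is at distance at least $\sigma/4$ from every cell outside its square. The expected length of $e$ is thus at least $\sigma/16\ge\sqrt{\Delta_e}/32$. Some offset therefore gives energy at least $C(\pi)/32$. ∎

## VI. Conclusion

Comparing each tree with its own optimum separates two cases:

1. *Uniform traffic:* Light-first order on a distance-bound curve is within a constant factor of optimal, for every degree.
2. *Arbitrary traffic:* Curve-oblivious orders lose $\Theta(\sqrt{\log n})$ in the worst case. Drawing selected paths as straight rows reduces the loss to a constant.

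Two questions remain open here. One is whether the weighted layout can be computed on the spatial computer itself with polylogarithmic depth. The other is whether a constant ratio is achievable for all planar graphs.

## Appendix: Proof of Lemma 2

We use induction on $m=m(X)$. For a terminal region, $Z_\rho(X)$ is empty. Otherwise, a downward path meets at most one tooth $Y$, and its edges in $Z_\rho(X)$ come from three sources.

Zone $\rho$ of $X$ exists only if $\rho\le R\le\delta\sqrt m$. It contributes at most
$$\rho\le\delta^{1/2}\rho^{1/2}m^{1/4}.$$

The subregion $Y_{2R}=Y$ has mass at most $m/2$. By induction, it contributes at most $2^{-1/4}\rho^{1/2}m^{1/4}$.

By induction and (4), the remaining subregions contribute at most
$$\rho^{1/2}\sum_{r\le R}(148r^2)^{1/4}\le\frac{148^{1/4}}{1-2^{-1/2}}\,\rho^{1/2}R^{1/2}\le12\,\delta^{1/2}\rho^{1/2}m^{1/4},$$
where the sum ranges over scales.

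The three coefficients add up to $2^{-1/4}+13/128<1$. ∎
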